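# When Is Doubly Robust Joint Learning Doubly Robust?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems learn from ratings that are missing not at random. Doubly robust joint learning handles such ratings by alternately training a prediction model and a model that imputes its residuals. Existing guarantees take the imputation as given, although each model supplies the training target of the other. We ask whether double robustness survives this feedback, and we answer exactly. Let $p$ and $\hat p$ be the true and learned propensities. A correct imputation model compensates for wrong propensities, for all convex models, if and only if

$$\max\sqrt{\hat p/p}-\min\sqrt{\hat p/p}<2 .$$

Below this threshold, expected training converges. We find the best possible constant in its bias and prove a generalization bound for the whole minibatch algorithm. Above it, training can diverge exponentially with two correctly specified one-parameter models, and finding an equilibrium is PPAD-hard. The threshold is a case of a triangle condition that covers every weighting of the imputation loss.

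## 1 Introduction

Users choose which items to rate, so the available ratings are missing not at random (MNAR). Inverse propensity scoring (IPS) corrects for this by weighting each observed rating (Schnabel et al., 2016). The doubly robust (DR) estimator adds imputed errors, and it is unbiased as soon as one of its two ingredients is accurate.

Wang et al. (2019) turned this estimator into a training method called *joint learning*. An imputation model is fitted to the residuals of a prediction model. The prediction model then follows a DR gradient built from the imputed residuals, and the two phases alternate. The authors point out that their generalization bound concerns only the inner loop, where the imputed errors are fixed.

The outer loop contains a feedback path. An error in the predictions changes the residuals, which changes the imputation, which changes the predictions again. Suppose that the propensities are wrong, but the imputation model can represent the residual of the best predictor exactly. Does joint learning find that predictor?

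We show that the answer is decided by elementary geometry. Let $c$ be the weight of an observed rating in the imputation loss. The answer is yes for all convex models exactly when there is a single $t>0$ such that, for every user-item pair,

$$1/\sqrt{p},\qquad 1/\sqrt{\hat p},\qquad \sqrt{tc}$$

are the sides of a nondegenerate triangle. The original weight $c=1/\hat p$ gives the threshold in the abstract.

We make the following contributions.

- We determine the worst-case bias of joint learning exactly, for every choice of true propensities, learned propensities and imputation weights.
- Under the triangle condition, we prove convergence and a generalization bound for both loops, with the two models trained on the same ratings.
- Beyond the threshold, we prove divergence for arbitrarily small step sizes and PPAD-hardness of the equilibrium.
- We quantify how two common remedies for variance, propensity clipping and reweighted imputation, move training toward the threshold.

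## 2 Preliminaries

Let $\mathcal D$ be the set of pairs $j=(u,i)$ formed by $N$ users and $M$ items, with $D=|\mathcal D|\ge2$. We view matrices as vectors in $\mathbb R^{\mathcal D}$ and take their products, quotients and roots entrywise. Write $\langle x,y\rangle=\frac1D\sum_jx_jy_j$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_v^2=\langle vx,x\rangle$. Given true ratings $r$, the *prediction inaccuracy* of $f$ is $\mathcal P(f)=\|r-f\|^2$.

The observation indicators $o_j$ are independent Bernoulli variables with means $p_j>0$. The learned propensities $\hat p_j>0$ and imputation weights $c_j>0$ are fixed. Define

$$\hat w=o/\hat p,\qquad \hat v=oc,\qquad w=p/\hat p,\qquad v=pc .$$

Let $f=f_\theta$ be the predictions, $g=g_\phi$ the imputed residuals, and $\delta=r-f-g$ the *deviation*. Wang et al. (2019) use the losses

$$\mathcal L_{\rm e}=\sum_j\hat v_j\delta_j^2,\qquad \mathcal L_{\rm r}=\sum_j\big(\hat e_j+\hat w_j(e_j-\hat e_j)\big),$$

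with $c=1/\hat p$, $e=(f-r)^2$ and $\hat e=(f-g-\perp\!(f))^2$, where $\perp$ stops the gradient. Thus $\partial\mathcal L_{\rm e}/\partial g=-2\hat v\delta$ and $\partial\mathcal L_{\rm r}/\partial f=-2(g+\hat w\delta)$.

We express regularization through parameter sets $\Theta,\Phi$ with Euclidean projections $\Pi$. The method is then as follows.

> **Algorithm 1** (one round of joint learning)
>
> Repeat $m_{\rm e}$ times: $\ \phi\leftarrow\Pi_\Phi\big(\phi+\gamma_{\rm e}\langle \hat v\delta,\nabla g_\phi\rangle\big)$.
>
> Repeat $m_{\rm r}$ times: $\ \theta\leftarrow\Pi_\Theta\big(\theta+\gamma_{\rm r}\langle g+\hat w\delta,\nabla f_\theta\rangle\big)$.

*Expected training* replaces $\hat w,\hat v$ by their means $w,v$. It plays the role that the expectation over $o$ plays in the bias of an estimator.

We call the models *convex* if $f_\theta$ and $g_\phi$ are injective affine maps on nonempty closed convex sets $\Theta$ and $\Phi$. Their ranges $\mathcal F$ and $\mathcal G$ can be any nonempty closed convex sets, such as linear feature models, nuclear-norm balls or max-norm balls. Models are convex except in Section 5.2.

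An *equilibrium* is a point fixed by both steps of expected training. Equivalently,

$$\langle g+w\delta,f'-f\rangle\le0\quad\text{and}\quad\langle v\delta,g'-g\rangle\le0\qquad\text{for all }f'\in\mathcal F,\ g'\in\mathcal G. \tag{1}$$

The target of learning is $f^*=\arg\min_{\mathcal F}\mathcal P$. The *imputation inaccuracy* is

$$\mathcal I=\min_{g\in\mathcal G}\|r-f^*-g\|_v^2 ,$$

attained at $g^*$. We call the imputation model *correct* if $\mathcal I=0$, that is, if it can represent what the best predictor misses. Double robustness of joint learning would mean that every equilibrium has $f=f^*$ whenever $\hat p=p$ or $\mathcal I=0$.

## 3 Bias of Joint Learning

We begin with an example. Take one user and two items, with $p=(0.16,0.01)$, $\hat p=(0.16,0.16)$ and $c=1/\hat p$. Let

$$f_\theta=r+\theta\,(1,2),\qquad g_\phi=\phi\,(1,-2).$$

Both models are correct, and IPS alone recovers $r$ despite the wrong propensities. In expected training, however, the imputation loop converges to $\phi=-\frac35\theta$ and the prediction loop converges to $\theta=-3\phi$. If both loops are run to completion, each round multiplies the error by $9/5$.

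To see when this can happen, define

$$t_-=\max_j\frac{(1-\sqrt{w_j})^2}{v_j},\qquad t_+=\min_j\frac{(1+\sqrt{w_j})^2}{v_j}.$$

The triangles of Section 1 exist exactly when $t_-<t<t_+$. We therefore call $t_-<t_+$ the **triangle condition**. For $t>0$, let

$$k(t)=\frac{1-w+tv}{\sqrt v},\qquad \rho_t=\frac{\max_j|k_j(t)|}{2\sqrt t}.$$

The identity

$$v\,\big(4t-k(t)^2\big)=\big(tv-(1-\sqrt w)^2\big)\big((1+\sqrt w)^2-tv\big)$$

shows that $\rho_t<1$ exactly when $t_-<t<t_+$, and $\rho_t\le1$ exactly when $t_-\le t\le t_+$. Under the triangle condition, we define the *amplification factor*

$$\kappa=\inf_{t_-<t<t_+}\kappa_t,\qquad \kappa_t=\frac{\sqrt t}{2(1-\rho_t)}.$$

Our analysis adds the two conditions in Eq. 1 with relative weight $t$. This gives the *gap*

$$\Gamma_t(f,g)=\langle g+w\delta,f^*-f\rangle+t\langle v\delta,g^*-g\rangle .$$

The weight $t$ appears only in the analysis, so the algorithm does not need to know it.

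**Lemma 3.1** (Gap Inequality)**.** *Let $t_-<t<t_+$ and $\xi\ge0$. Let $(f,g)$ be a bounded random element of $\mathcal F\times\mathcal G$ with $\mathbb E\,\Gamma_t(f,g)\le\xi$. Then $\mathbb E\|f-f^*\|^2$ and $\frac12\big(\mathbb E\,\mathcal P(f)-\mathcal P(f^*)\big)$ are both at most*

$$\Big(\kappa_t\sqrt{\mathcal I}+\sqrt{\xi/(1-\rho_t^2)}\Big)^2 .$$

*Proof.* Put $a=f-f^*$, $y=\sqrt v\,\delta$ and $\varepsilon=\sqrt v\,(r-f^*-g^*)$. We have $g+w\delta=r-f-(1-w)\delta$ and $\sqrt v\,(g^*-g)=\sqrt v\,a+y-\varepsilon$. Hence

$$\Gamma_t=\langle f-r,a\rangle+\langle y,k(t)a-t\varepsilon\rangle+t\|y\|^2. \tag{2}$$

Minimizing over $y$ gives $\Gamma_t\ge\langle f-r,a\rangle-(\rho_t\|a\|+b)^2$, where $b=\sqrt{t\mathcal I}/2$.

Since $f^*$ is the projection of $r$ onto $\mathcal F$, we have $\langle f^*-r,a\rangle\ge0$. Therefore $A^2:=\mathbb E\langle f-r,a\rangle$ dominates both quantities in the statement. By Minkowski's inequality,

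$$\xi\ge A^2-(\rho_tA+b)^2=\big((1-\rho_t)A-b\big)\big((1+\rho_t)A+b\big).$$

Let $A_0=b/(1-\rho_t)=\kappa_t\sqrt{\mathcal I}$. Either $A\le A_0$, or the right side is at least $(1-\rho_t^2)(A-A_0)^2$. Both cases give the bound. □

An equilibrium has $\Gamma_t\le0$, so the lemma bounds its bias. The resulting constant is exact for every choice of propensities. The remaining theorems and corollaries are proved in the supplementary material.

**Theorem 3.1** (Exact Bias)**.** *Fix any $r,p,\hat p,c$.*

*(a) If $t_-<t_+$, every equilibrium of every pair of convex models satisfies*

$$\|f-f^*\|\le\kappa\sqrt{\mathcal I}.$$

*If also $\hat p\ne p$, then equality holds, with $f\neq f^*$, for some models with at most one parameter each.*

*(b) If $t_-\ge t_+$, there are one-parameter models with $f^*=r$ and $\mathcal I=0$ that have an equilibrium with $f\ne r$.*

**Corollary 3.1** (Double Robustness)**.** *If $\hat p=p$, every equilibrium has $f=f^*$. A correct imputation model gives the same conclusion for all convex models if and only if the triangle condition holds. For $c=1/\hat p$, this condition is*

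$$\max_j s_j-\min_j s_j<2,\qquad s=\sqrt{\hat p/p}.$$

In particular, $\hat p\le4p$ suffices for the original weights, however severely some propensities are underestimated.

The bias of the DR estimator is a product of propensity and imputation errors. Joint learning has the same product form when the propensity errors are small.

**Corollary 3.2** (Product Form)**.** *Let $\Delta=\max_j|1-w_j|/\sqrt{v_j}>0$. Under the triangle condition, $|1/\kappa-1/\Delta|\le\max_j\sqrt{v_j}$.*

The failure at large errors is caused by the feedback. To see this, first fit a sum $h\in\mathcal F+\mathcal G$ with $\|r-h\|_v^2\le\mathcal I$. Then freeze $h$ and use $g=h-f$ in the prediction step. The fixed point is the projection of $r-(1-w)(r-h)$ onto $\mathcal F$, which lies within $\Delta\sqrt{\mathcal I}$ of $f^*$ for all propensities. This is the familiar two-stage construction (Foster & Syrgkanis, 2023; Kennedy, 2023), and it is a safe alternative when the triangle condition is in doubt.

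## 4 Alternating Training

We now turn from the equilibria to the iterates. The same threshold governs them, whatever the ratio of the two step sizes.

**Theorem 4.1** (Convergence and Divergence)**.**

*(a) Let $t_-<t_+$. Every pair of convex models has a unique equilibrium. For all $m_{\rm e},m_{\rm r}\ge1$ there is $\gamma_0>0$ such that expected training converges to it linearly, from every start, whenever $0<\gamma_{\rm e},\gamma_{\rm r}\le\gamma_0$.*

*(b) Let $t_->t_+$. For every $r$, there are models $f_\theta=r+\theta x$ and $g_\phi=\phi z$, with $\theta,\phi\in\mathbb R$, for which $\mathcal P(f_\theta)$ grows exponentially under expected training. This holds from every start outside one line, for all $m_{\rm e},m_{\rm r}$, and for all step sizes at which each inner loop converges on its own.*

*(c) In (b), take $L$ independently observed copies of $\mathcal D$ that share $\theta$ and $\phi$. With probability tending to one as $L\to\infty$, the same conclusion holds for Algorithm 1 on the observed ratings. This remains true if fixed weight decays are added to $\mathcal L_{\rm e}$ and $\mathcal L_{\rm r}$.*

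A guarantee on observed data faces two difficulties. The imputation depends on the same indicators as the DR gradient. Moreover, the observed weights vanish on missing ratings, so the proof of (a) does not apply to them. Lemma 3.1 avoids both difficulties because it only needs a small average gap.

**Theorem 4.2** (Generalization Bound)**.** *Let $t_-<t<t_+$. Suppose that $\mathcal F$ and $\mathcal G$ lie in the convex hull of a finite set $\mathcal H\subset[-B,B]^{\mathcal D}$, and that $r\in[-B,B]^{\mathcal D}$. Put $\omega=1/\hat p+tc$, $\Lambda=\log(|\mathcal H|^4/\eta)$ and*

$$\xi=\frac{6B^2}{D}\Big(\sqrt{2\Lambda\textstyle\sum_jp_j\omega_j^2}+\Lambda\max_j\omega_j\Big).$$

*Run Algorithm 1 for $T$ rounds with step sizes $T^{-1/2}$ and bounded unbiased minibatch estimates of the two directions. Let $\bar f$ be the average of the predictions at the starts of the rounds. With probability at least $1-\eta$ over $o$,*

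$$\mathbb E\,\mathcal P(\bar f)\le\mathcal P(f^*)+\underbrace{4\kappa_t^2\,\mathcal I}_{\text{Bias Term}}+\underbrace{\frac{4\xi}{1-\rho_t^2}}_{\text{Variance Term}}+\underbrace{\frac{C}{\sqrt T}}_{\text{Training Term}}.$$

*The expectation is over the minibatches, and $C$ does not depend on $T$ or $o$.*

For example, consider the matrix factorizations $UV^\top$ of arbitrary width whose factor rows have squared norm at most $B/2$. They form a max-norm ball, which we parameterize by the matrix entries. By Grothendieck's inequality, this ball lies in the convex hull of the rank-one sign matrices scaled by $B$ (Srebro & Shraibman, 2005). Thus $\log|\mathcal H|\le(N+M)\log2$. If $c=1/\hat p$ and all propensities are of order $n/D$ with $n\ge\Lambda$, then for fixed $t$,

$$\xi=O\Big(B^2\sqrt{\big(N+M+\log(1/\eta)\big)/n}\Big).$$

One might hope to reach an equilibrium beyond the threshold with a better optimizer. The next theorem rules out an efficient general method unless PPAD problems are solvable in polynomial time.

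**Theorem 4.3** (Complexity Dichotomy)**.** *Fix a finite list of rational triples $(p,\hat p,c)$, and compute $t_\pm$ over this list. An instance assigns a triple to each user-item pair, and specifies rational ratings and rational affine models on rational polyhedra.*

*(a) If $t_-\le t_+$, an equilibrium can be found in polynomial time whenever one exists.*

*(b) If $t_->t_+$, finding an equilibrium is PPAD-hard, even with two items.*

The proof of (b) shows that, beyond the threshold, the prediction step with a fully fitted imputation can follow any prescribed rational linear vector field.

## 5 Case Studies

We first apply the triangle condition to common design choices, and then consider nonconvex models. All numbers below are evaluations of our formulas; we report no experiments.

### 5.1 Propensities and Imputation Weights

**Clipping.** Suppose that the true propensities are known but clipped, so that $\hat p=\max(p,p_0)$ with $\min p<p_0\le\max p$. Let $c=1/\hat p$ and $S=\sqrt{p_0/\min p}$. The extreme values of $s$ are $1$ and $S$. Hence double robustness is lost exactly when the clipping level reaches nine times the smallest propensity.

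Here $k(t)=s+(t-1)/s$ is positive, and it is convex or increasing in $s$. Its maximum is therefore $\max\{t,\,S+(t-1)/S\}$. For $S<3$, the best $t$ is $\min\{(S-1/S)^2,\,S+1\}$, which gives Table 1.

*Table 1: Exact amplification factor under clipping.*

| $p_0/\min p$ | 2 | 4 | 6 | 8 | $\ge9$ |
|---|---|---|---|---|---|
| $\kappa$ | 1.41 | 6 | 13.0 | 45.1 | no finite bound |

**Imputation Weights.** Later methods change $c$ to reduce the variance or bias of the DR estimator. Inside Algorithm 1, such changes reduce the propensity error that can be tolerated.

**Corollary 5.1** (Tolerated Error)**.** *Let $\Omega=\max(c\hat p)/\min(c\hat p)$, and let $q\ge1$ satisfy $q\hat p\le1$. The triangle condition holds for all $p$ with $\hat p/q\le p\le q\hat p$ if and only if*

$$\sqrt\Omega\,(\sqrt q-1)<1+1/\sqrt q .$$

Up to scale, the original weight $1/\hat p$ is thus the unique most tolerant one. It allows every error factor below $3+2\sqrt2$. Table 2 compares it with three alternatives. The last two were proposed with cross-entropy errors, and the table concerns only their weights.

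*Table 2: Critical error factor when $\hat p$ ranges from 0.01 to 0.16.*

| Weights | $c$ | Critical $q$ |
|---|---|---|
| Original (Wang et al., 2019) | $1/\hat p$ | 5.83 |
| Uniform | $1$ | 2.03 |
| MRDR (Guo et al., 2021) | $(1-\hat p)/\hat p^2$ | 1.95 |
| DR-BIAS (Dai et al., 2022) | $(1-\hat p)^2/\hat p^3$ | 1.21 |

### 5.2 Nonconvex Models

Consider smooth unconstrained models at a point where $f_\theta=r$ and $g_\phi=0$. There $\delta$ and $g+w\delta$ vanish, so a round has the same linearization as for the tangent affine models. If both model Jacobians are injective, the triangle condition and Theorem 4.1(a) give local convergence.

The counterexamples so far give different features to the two models. The same threshold also produces instability when both models have one architecture and learn their own features.

**Theorem 5.1** (Factorization with a Link)**.** *Let $c=1/\hat p$. Take three users and two items, with propensities that depend only on the item and satisfy $s_2-s_1>2$. Let $f_{u,i}=\tanh(\theta_u\theta'_i)$ and $g_{u,i}=\tanh(\phi_u\phi'_i)$, with scalar factors. There are ratings for which $f^*$ is unique, $\mathcal I=0$, and every parameter vector representing $(f^*,r-f^*)$ is a linearly unstable fixed point of expected training. The instability holds for all $m_{\rm e},m_{\rm r}$ and all sufficiently small step sizes.*

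## 6 Related Work

The closest results are the generalization bounds of Wang et al. (2019) and Dai et al. (2022), which take the imputed errors as given. The stop-gradient residual update is also used by Li et al. (2023). Foster & Syrgkanis (2023) and Kennedy (2023) prove second-order and product-form bounds for two-stage learners, whose nuisance models do not depend on the predictor. Recent rates for neural DR estimators likewise leave the alternating optimizer aside (Bozkurt et al., 2026). We know of no earlier convergence criterion or excess-risk bound for the outer loop of joint learning.

DR estimators can behave badly when both nuisance models are wrong (Kang & Schafer, 2007; Testa et al., 2025). The failure shown here occurs with a correct imputation model.

Its nearest analogue is the divergence of off-policy temporal-difference learning (Baird, 1995; Tsitsiklis & Van Roy, 1997). That literature gives feature-dependent stability conditions (Kolter, 2011; Ghosh & Bellemare, 2020) and optimal approximation factors (Amortila et al., 2023), and it guided the form of our questions. Anagnostides et al. (2026) prove a transition to PPAD-hardness in performative prediction by encoding variational inequalities in the distribution shift. In our reduction the propensities are fixed, and the encoding uses only the features.

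Weighting the players of a game to obtain monotonicity is due to Rosen (1965). Our sharpness proof is a multiplier argument in the spirit of the S-lemma (Pólik & Terlaky, 2007). The averaging argument is standard in stochastic approximation (Nemirovski et al., 2009).

## 7 Conclusions

Joint learning inherits the double robustness of its estimator, for all convex models, exactly under a triangle condition. The same threshold separates convergence from possible divergence, and tractable from PPAD-hard equilibria. Our results concern squared error and fixed learned propensities. The negative results are worst cases over models, so a particular architecture may be stable beyond the threshold. We do not settle rank-constrained factorization without a link function.

---

# Supplementary Material

## 1 Proofs of Lemmas and Theorems

The two update directions of expected training form an affine function of $(\theta,\phi)$. Denote its linear part by $-J$. If a parameter change $d=(d_\theta,d_\phi)$ changes $(f,g)$ by $(x,z)$, then

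$$d_\theta\cdot(Jd)_\theta=Q_{\rm r}:=\langle w(x+z)-z,x\rangle,\qquad d_\phi\cdot(Jd)_\phi=Q_{\rm e}:=\langle v(x+z),z\rangle .$$

**Lemma S.1** (Quadratic Forms)**.**

*(a) For all $t>0$, $x$ and $z$, we have $Q_{\rm r}+tQ_{\rm e}\ge(1-\rho_t)\big(\|x\|^2+t\|x+z\|_v^2\big)$.*

*(b) If $t_-\ge t_+$, there are $x\ne0$ and $z$ supported on two pairs, with $z$ nonzero on both, such that $Q_{\rm e}=0$ and $Q_{\rm r}=t_+-t_-$.*

*Proof.* (a) With $h=x+z$,

$$Q_{\rm r}+tQ_{\rm e}=\|x\|^2-\langle k(t)x,\sqrt v\,h\rangle+t\|h\|_v^2 .$$

The middle term has magnitude at most $2\rho_t\sqrt t\,\|x\|\|h\|_v\le\rho_t(\|x\|^2+t\|h\|_v^2)$.

(b) Let pair 1 attain $t_+$ and pair 2 attain $t_-$. They are distinct because $(1-\sqrt{w_j})^2<(1+\sqrt{w_j})^2$. On these pairs, put $h_j=\big(D/(v_j\sqrt{w_j})\big)^{1/2}$ and

$$x=\big((1+\sqrt{w_1})h_1,\ (1-\sqrt{w_2})h_2\big),\qquad z=\big(-\sqrt{w_1}\,h_1,\ \sqrt{w_2}\,h_2\big).$$

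Then $x+z=h$, so $Q_{\rm e}=-1+1=0$ and $Q_{\rm r}=(1+\sqrt{w_1})^2/v_1-(1-\sqrt{w_2})^2/v_2$. □

**Lemma S.2** (Unstable Round)**.** *Let $\theta,\phi$ be unconstrained scalars with update directions $-J(\theta,\phi)^\top$. Suppose that $\det J<0$ and $\gamma_{\rm r}J_{11},\gamma_{\rm e}J_{22}\in(0,2)$. Then a round is a linear map with real eigenvalues $\lambda_1>1>|\lambda_2|$, and $|\theta|$ grows like $\lambda_1^n$ in $n$ rounds from every start outside one line.*

*Proof.* Let $\alpha=1-(1-\gamma_{\rm e}J_{22})^{m_{\rm e}}$ and $\beta=1-(1-\gamma_{\rm r}J_{11})^{m_{\rm r}}$, both in $(0,2)$. A round is the map $R$ given by

$$\phi^+=(1-\alpha)\phi-\alpha\frac{J_{21}}{J_{22}}\theta,\qquad \theta^+=(1-\beta)\theta-\beta\frac{J_{12}}{J_{11}}\phi^+ .$$

Direct calculation gives

$$\det(I-R)=\frac{\alpha\beta\det J}{J_{11}J_{22}}<0,\qquad|\det R|=|1-\alpha||1-\beta|<1 .$$

The first inequality places $1$ strictly between two real eigenvalues, and the second gives $|\lambda_2|<1$. An eigenvector with $\theta=0$ would have eigenvalue $1-\alpha<1$. Hence the expanding eigenvector has $\theta\neq0$. □

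**Proof of Theorem 3.1.** (a) The inequality is Lemma 3.1 with $\xi=0$, optimized over $t$.

For equality, assume $\hat p\ne p$, so that $t_->0$. The function $(2\sqrt\tau-\max_j|k_j(\tau)|)/\tau$ is continuous for $\tau>0$. It is positive exactly on $(t_-,t_+)$, where it equals $1/\kappa_\tau$. It therefore attains its maximum $\lambda=1/\kappa$ at some $t\in(t_-,t_+)$. For $j\in\mathcal D$ and $\sigma=\pm1$, define

$$\psi_{j,\sigma}(\tau)=2\sqrt\tau-\lambda\tau-\sigma k_j(\tau),\qquad \psi'_{j,\sigma}(\tau)=\tau^{-1/2}-\lambda-\sigma\sqrt{v_j}.$$

The minimum of these functions is nonpositive everywhere and zero at $t$. Call an index $(j,\sigma)$ *active* if $\psi_{j,\sigma}(t)=0$. Some active index $(j_1,\sigma_1)$ has $\psi'(t)\ge0$, and some active index $(j_2,\sigma_2)$ has $\psi'(t)\le0$. Otherwise the minimum would be positive on one side of $t$.

If the two indices coincide, we keep just one, and its derivative is zero. If $j_1=j_2$ and $\sigma_1\ne\sigma_2$, then $\lambda=2/\sqrt t$ and $k(t)=0$. In that case every index is active and every $\psi'_{j,+1}(t)$ is negative, so we replace the second index by $(j,+1)$ with $j\ne j_1$. In all cases we obtain one or two active indices on distinct pairs, and convex weights $\mu_m$, such that

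$$\sum_m\mu_m\psi'_{j_m,\sigma_m}(t)=0 .$$

Define $a,y,\varepsilon$ to be zero outside these pairs, and set

$$a_{j_m}=\sqrt{D\mu_m},\qquad y_{j_m}=-\sigma_ma_{j_m}/\sqrt t,\qquad\varepsilon_{j_m}=-\sigma_m\lambda a_{j_m}.$$

Put $f=r+a$, $g=-a-y/\sqrt v$ and $g_0=-\varepsilon/\sqrt v$, so that $\sqrt v\,\delta=y$. Let $\mathcal F=r+\mathbb Ra$, and let $\mathcal G$ be the affine hull of $g_0$ and $g$. Then $f^*=r$, and

$$\langle v\delta,g_0-g\rangle=\langle y,\sqrt v\,a+y-\varepsilon\rangle=t^{-1/2}\sum_m\mu_m\psi'_{j_m,\sigma_m}(t)=0 .$$

Eq. 2 is an algebraic identity, so it also holds with $g_0$ in place of $g^*$. It gives

$$-\langle g+w\delta,a\rangle=\|a\|^2+\langle y,k(t)a-t\varepsilon\rangle+t\|y\|^2=t^{-1/2}\sum_m\mu_m\psi_{j_m,\sigma_m}(t)=0 .$$

Thus $(f,g)$ is an equilibrium. Since $\mathcal I\le\|\varepsilon\|^2=\lambda^2$, we obtain $1=\|f-f^*\|\le\kappa\sqrt{\mathcal I}\le1$.

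(b) Take $x,z$ from Lemma S.1(b). Let $\mathcal F=\{r+\theta x:|\theta|\le1\}$ and $\mathcal G=\mathbb Rz$, so that $f^*=r$ and $\mathcal I=0$. At $(f,g)=(r+x,z)$, we have $\langle v\delta,z\rangle=-Q_{\rm e}=0$ and $\langle g+w\delta,x\rangle=-Q_{\rm r}\ge0$. Every $f'-f$ is a nonpositive multiple of $x$, so Eq. 1 holds. □

**Proof of Corollary 3.1.** If $\hat p=p$, then $t_-=0$ and $\rho_t=\frac12\max_j\sqrt{tv_j}$. Letting $t\to0$ gives $\kappa=0$. The second claim follows from the two parts of Theorem 3.1.

For $c=1/\hat p$, we have $v=w=s^{-2}$. Hence $\sqrt{t_-}=\max_j|s_j-1|$ and $\sqrt{t_+}=1+\min_js_j$. The inequality $1-s_j<\sqrt{t_+}$ always holds, so the condition reduces to $\max_js_j-1<1+\min_js_j$. □

**Proof of Corollary 3.2.** We have $1/\kappa=\sup_{t>0}(2\sqrt t-\max_j|k_j(t)|)/t$. The quantity $\max_j|k_j(t)|$ differs from $\Delta$ by at most $t\max_j\sqrt{v_j}$, and $\sup_{t>0}(2\sqrt t-\Delta)/t=1/\Delta$. □

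**Proof of Theorem 4.1.** (a) Fix $t\in(t_-,t_+)$. By Lemma S.1(a) and injectivity, $Q_{\rm r}+tQ_{\rm e}\ge\mu|d|^2$ for some $\mu>0$. After its second condition is multiplied by $t$, Eq. 1 is a continuous, strongly monotone variational inequality on a closed convex set. Such an inequality has a unique solution (Facchinei & Pang, 2003, Theorem 2.3.3).

Let $d$ be the displacement from this solution. Consider a step of size $\gamma$ that updates a block $b\in\{\theta,\phi\}$. Firm nonexpansiveness of the projection gives $|d_b^+|^2\le d_b^+\cdot(d_b-\gamma(Jd)_b)$, that is,

$$|d_b^+|^2-|d_b|^2\le-|d_b^+-d_b|^2-2\gamma\,d_b^+\cdot(Jd)_b . \tag{3}$$

Define

$$E=\frac{|d_\theta|^2}{m_{\rm r}\gamma_{\rm r}}+\frac{t|d_\phi|^2}{m_{\rm e}\gamma_{\rm e}} .$$

Let $d^0$ be the displacement at the start of a round, and let $\ell^2$ be the sum of the squared step lengths in that round. Every intermediate displacement is within $\ell\sqrt{m_{\rm e}+m_{\rm r}}$ of $d^0$. Hence each inner product in Eq. 3 equals $d_b^0\cdot(Jd^0)_b+O(|d^0|\ell+\ell^2)$. Summing Eq. 3 with the weights in $E$ yields

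$$E^+-E\le-C_1\ell^2/\gamma_0-2\mu|d^0|^2+C_2(|d^0|\ell+\ell^2),$$

where $C_1,C_2>0$ do not depend on the step sizes. For small $\gamma_0$, the right side is at most $-\mu|d^0|^2$. Since $E$ is a positive definite quadratic form, it decreases geometrically.

(b) Take $x,z$ from Lemma S.1(b). Then $J_{11}=\|x\|_w^2>0$ and $J_{22}=\|z\|_v^2>0$. Also $J_{21}+J_{22}=Q_{\rm e}=0$ and $J_{11}+J_{12}=Q_{\rm r}$. Therefore $\det J=J_{22}(t_+-t_-)<0$. The inner loops converge on their own exactly when $\gamma_{\rm r}J_{11},\gamma_{\rm e}J_{22}\in(0,2)$. Lemma S.2 now applies, and $\mathcal P(f_\theta)=\theta^2\|x\|^2$.

(c) The observed update directions are $-\hat J(\theta,\phi)^\top$, where $\hat J$ averages $L$ independent, identically distributed, bounded matrices with mean $J$. The losses are sums, so fixed weight decays add $O(1/L)$ to the diagonal. By the law of large numbers, the resulting matrix has a positive diagonal and a negative determinant with probability tending to one. Lemma S.2 applies on this event. □

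**Proof of Theorem 4.2.** Let $\hat\Gamma_t$ be the gap with $\hat w,\hat v$ in place of $w,v$, keeping the same nonrandom $f^*,g^*$. Then $\Gamma_t(f,g)-\hat\Gamma_t(f,g)=\Psi(f,g,f,g)$, where

$$\Psi(f,g,f',g')=\frac1D\sum_j(p_j-o_j)(r_j-f_j-g_j)\Big(\frac{f^*_j-f'_j}{\hat p_j}+tc_j(g^*_j-g'_j)\Big).$$

This function is affine in each argument, so its maximum over $(\operatorname{conv}\mathcal H)^4$ is attained on $\mathcal H^4$. At each such point, the summands are independent and centered. The $j$-th has magnitude at most $6B^2\omega_j$ and variance at most $p_j(6B^2\omega_j)^2$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$,

$$\Gamma_t\le\hat\Gamma_t+\xi\quad\text{on all of }\mathcal F\times\mathcal G .$$

Fix such an $o$, and let $\theta^*$ represent $f^*$. Conditionally on the past, each prediction step satisfies

$$\mathbb E|\theta^+-\theta^*|^2\le|\theta-\theta^*|^2-2\gamma\langle g+\hat w\delta,f^*-f\rangle+O(\gamma^2),\qquad\gamma=T^{-1/2}.$$

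The parameter sets are compact. By telescoping, the expected average of $\langle g+\hat w\delta,f^*-f\rangle$ over all prediction steps is at most $O(T^{-1/2})$. The same argument bounds the expected average of $\langle\hat v\delta,g^*-g\rangle$ over all imputation steps.

Both expressions are Lipschitz in the parameters, which move by $O(\gamma)$ within a round. We may therefore evaluate them at the starts of the rounds, at a further cost of $O(T^{-1/2})$. The constants can be chosen uniformly in $o$, which takes finitely many values.

Let $(f,g)$ be the state at the start of a uniformly random round. We have shown that $\mathbb E\,\Gamma_t(f,g)\le\xi+O(T^{-1/2})$. The claim follows from Lemma 3.1, the inequality $2(a+b)^2\le4a^2+4b^2$, and convexity of $\mathcal P$. □

**Proof of Theorem 4.3.** (a) The interval $[t_-,t_+]$ contains a positive rational $t$. This is clear if $t_-<t_+$. If $t_-=t_+$, then $(1+\sqrt{w_1})^2/v_1=(1-\sqrt{w_2})^2/v_2$ for two triples, so $\sqrt{w_1}/v_1+\sqrt{w_2}/v_2$ is rational. The two summands have rational squares, so their difference is rational too. Hence $\sqrt{w_1}$ and $t_+$ are rational.

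Write the constraints on $\zeta=(\theta,\phi)$ as $H\zeta\ge h$. Write the negated update directions, with the second multiplied by $t$, as $\tilde J\zeta+b$. By Lemma S.1(a), $\zeta^\top\tilde J\zeta\ge0$ for all $\zeta$. By linear programming duality, $\zeta$ is an equilibrium exactly when some $\mu$ satisfies

$$H\zeta\ge h,\qquad\mu\ge0,\qquad\tilde J\zeta+b=H^\top\mu,\qquad\mu^\top(H\zeta-h)=0 .$$

Under the first three constraints, the last expression is nonnegative and equals the convex quadratic $\zeta^\top(\tilde J\zeta+b)-h^\top\mu$. It remains to minimize it, and rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979).

(b) Give the two items the triples attaining $t_+$ and $t_-$. Let $W=\operatorname{diag}(w_1,w_2)$ and $V=\operatorname{diag}(v_1,v_2)$, and take $x,z\in\mathbb R^2$ from Lemma S.1(b). Set $r=0$. User $u$ has predictions $X_u\theta\in\mathbb R^2$, where $\theta\in\mathbb R^n$, and imputed residuals $\phi_uz$, where $\phi_u\in\mathbb R$.

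The second condition of Eq. 1 is equivalent to $\phi_u=-z^\top VX_u\theta/(z^\top Vz)$ for all $u$. The prediction direction is then

$$-\frac1D\sum_uX_u^\top KX_u\,\theta,\qquad K=W+(I-W)\frac{zz^\top V}{z^\top Vz}.$$

The matrix $K$ has three properties.

1. $z^\top Kz>0$, because $Kz=z$.
2. $x^\top Kx<0$, because $Q_{\rm e}=0$ gives $Kx=W(x+z)-z$, and $Q_{\rm r}<0$.
3. $K_{12}\ne K_{21}$. Otherwise $z_1z_2\neq0$ gives $(1-w_1)/v_1=(1-w_2)/v_2$. The absolute value of this number lies between $(1-\sqrt{w_i})^2/v_i$ and $(1+\sqrt{w_i})^2/v_i$ for both $i$, which contradicts $t_->t_+$.

These properties are open, so we may perturb $x,z$ to be rational. Choose positive integers $n_\pm$ with $n_+z^\top Kz=-n_-x^\top Kx=:\lambda$. They depend only on the fixed list.

Now let $A$ be any rational $n\times n$ matrix, and put $Y=A/(K_{12}-K_{21})$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For each $m\le n$, create a user whose matrix $X_u$ has rows $\mathbf e_m^\top$ and $\mathbf e_m^\top Y$. These users make the model injective, and their total contribution to $\sum_uX_u^\top KX_u$ is

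$$K_{11}I+K_{22}Y^\top Y+K_{12}Y+K_{21}Y^\top=A-\Sigma$$

for a rational symmetric matrix $\Sigma$.

Put $b_m=\Sigma\mathbf e_m/(4\lambda)$. For each $m$, add $n_+$ users with $X_u=z(\mathbf e_m+b_m)^\top$ and $n_-$ users with $X_u=x(\mathbf e_m-b_m)^\top$. They contribute

$$2\lambda\sum_m(\mathbf e_mb_m^\top+b_m\mathbf e_m^\top)=\Sigma .$$

The prediction direction is therefore $-A\theta/D$, and the instance has $O(n)$ users.

Given a two-player game with rational payoff matrices $A_1,A_2$, take

$$A=-\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix},$$

and let $\Theta$ be the product of the two strategy simplices. The first condition of Eq. 1 then says that $\theta$ is a Nash equilibrium. Finding a Nash equilibrium of such a game is PPAD-complete (Chen et al., 2009). □

**Proof of Corollary 5.1.** With $m=c\hat p$, we have

$$\sqrt{t_-}=\max_j\frac{|s_j-1|}{\sqrt{m_j}}\le\frac{\sqrt q-1}{\sqrt{\min m}},\qquad\sqrt{t_+}=\min_j\frac{1+s_j}{\sqrt{m_j}}\ge\frac{1+1/\sqrt q}{\sqrt{\max m}}.$$

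Both bounds are attained together by putting $s=\sqrt q$ on a pair that minimizes $m$, and $s=1/\sqrt q$ on a different pair that maximizes $m$. □

**Proof of Theorem 5.1.** Let $x=(\sqrt{s_1},\sqrt{s_2})$ and $z=(\sqrt{s_1},-\sqrt{s_2})$. Consider first one user with linear features $x$ and $z$. Up to the factor $1/D$, the matrix $J$ has entries

$$J_{11}=J_{22}=\frac1{s_1}+\frac1{s_2},\qquad J_{21}=\frac1{s_1}-\frac1{s_2},\qquad J_{12}=J_{21}+s_2-s_1 .$$

Its determinant therefore has the sign of

$$\frac{4-(s_2-s_1)^2}{s_1s_2}<0. \tag{4}$$

The ratio $\cosh(\tau x_2)/\cosh(\tau x_1)$ equals $1$ at $\tau=0$ and tends to infinity, so it equals $x_2/x_1$ for some $\tau>0$. Let $h=\tanh(\tau x)$. For small $\nu>0$, give the three users the ratings $h+\nu z$, $h-\nu z$ and $0$.

*The best predictor has rows $h,h,0$.* Any predictor that is at least as good has its first two rows within $O(\nu)$ of $h$. Applying $\operatorname{artanh}$ entrywise shows that these rows have the form $\tanh(\tau_u(x_1,\chi))$, with $(\tau_1,\tau_2,\chi)$ within $O(\nu)$ of $(\tau,\tau,x_2)$.

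This parameterization has an injective differential, so the loss of these two rows has a positive definite Hessian at $(\tau,\tau,x_2)$ when $\nu=0$. For small $\nu$, the loss is thus strictly convex on a fixed ball around that point.

The point is critical for every $\nu$. The contributions of the two users to the $\chi$-derivative cancel, and each $\tau_u$-derivative is proportional to

$$\frac{s_1}{\cosh^2(\tau x_1)}-\frac{s_2}{\cosh^2(\tau x_2)}=0 .$$

Hence the first two rows must equal $h$, and the third must then equal $0$.

*The imputation model is correct.* Let $b=\operatorname{artanh}(\nu z)$. The factors $\phi=(1,-1,0)$ and $\phi'=b$ represent $r-f^*$.

*Every representation is an unstable fixed point.* At a representation of $(f^*,r-f^*)$ we have $\delta=0$, and the prediction direction is $-\frac12\nabla\mathcal P=0$. So the point is fixed. It has $\theta_3=\phi_3=0$, and its item factors $\theta',\phi'$ are nonzero multiples of $x,b$.

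Both steps preserve the set $\{\theta_3=\phi_3=0\}$. The Jacobian of a round is therefore block triangular. Its $(\theta_3,\phi_3)$ block is the round of the one-user linear models with features $\theta'$ and $\phi'$. Rescaling a feature preserves the sign of $\det J$, and $b/\nu\to z$ as $\nu\to0$. By Eq. 4, this determinant is negative for small $\nu$. Lemma S.2 then gives an eigenvalue greater than one. □
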